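\documentclass[a4paper,UKenglish]{lipics-v2021}
\nolinenumbers
\hideLIPIcs
\usepackage{amsmath,amsthm}
\usepackage{algorithmicx,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[capitalize]{cleveref}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\lp}{\mathit{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calO}{\mathcal{O}}

\title{Weighted Packet Selection in Networks: Optimal Competitive Ratio and Near-Optimal Approximation}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Weighted Packet Selection in Networks}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Online algorithms}
\ccsdesc[500]{Theory of computation~Approximation algorithms analysis}
\keywords{network algorithms, online algorithms, hardness of approximation, payment channel networks}

\begin{document}
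\maketitle

\begin{abstract}
We study weighted packet selection in a whole network of rechargeable links, a model of payment channel networks.
Packets arrive in sequence, each with a route of at most $d$ links.
Accepting a packet of weight $x$ moves $x$ units of capacity from one end of each of these links to the other.
Rejecting it costs $fx+m$, where $0<f\le 1$ and $m\ge0$.
The objective is the total capacity placed in the links plus the total rejection cost.

Let $\lambda=d/f$ and let $N\ge2$ be the number of links.
For the online problem, in which capacity can be added at any time at unit price, we give a deterministic algorithm with competitive ratio $\calO(\min\{\lambda,\sqrt{\lambda\log N}\})$ on every network.
For all $d\ge2$ and $N\ge\lambda^4$ this is optimal up to a constant factor, even for randomised algorithms on trees.
For the offline problem we give a randomised $(1+\sqrt\lambda)$-approximation and a deterministic $\calO(\sqrt\lambda)$-approximation.
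The exponent is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$: for every $\eps>0$ there is a $d$ such that the ratio $\lambda^{1/2-\eps}$ is unattainable for all small enough $f$.
For $p$ parties who also choose their topology, we obtain the approximation ratio $\calO(1/\sqrt f)$, where the previous bound was $\calO(p)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks how well one can decide which packets to admit to a network of rechargeable links, with or without knowledge of the future.
Schmid, Svoboda and Yeo~\cite{SSY} introduced weighted packet selection for one such link.
They proved that it is NP-hard and gave a $(1+\eps)(1+\sqrt3)$-approximation.
Their method extends to networks in time exponential in the number of packets that use more than one link.
They closed by asking for a matching lower bound on the approximation ratio and for competitive online algorithms, pointing out that the online problem on a network would be a new kind of call admission.
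We address both questions for networks.

The problem differs from classical admission control~\cite{AAP,AAG}, where an accepted request only uses up resources.
Here a packet also creates capacity in the opposite direction.
A rejection that relieves one link can therefore starve another, and a fixed amount of capacity can serve an unbounded amount of traffic.

\subparagraph{Networks of rechargeable links.}
Each end of a link holds a non-negative balance, and the capacity of the link is the sum of the two balances.
A packet has a weight $x$ and a route.
It can cross a link from $u$ to $v$ if the balance at $u$ is at least $x$, and crossing moves $x$ from that balance to the balance at $v$.
Capacity cannot be moved between links.

\subparagraph{Actions and costs.}
A packet is either accepted on its entire route, at no charge, or rejected at cost $fx+m$.
We call $f$ the \emph{fee rate} and $m$ the \emph{base fee}.
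Every unit of capacity costs $1$.
An online algorithm must decide on each packet when it arrives.
It may add capacity to either end of any link at any time, at the same unit price, and it never gets capacity back.

\subparagraph{Practical motivation and earlier work.}
The links model the channels of a payment channel network such as Lightning~\cite{Lightning}.
Capacity is locked capital and a rejection is a lost fee.
Since $f$ compares the fee for forwarding a coin once with the cost of locking it up, the case of interest is small $f$.

For the offline problem, the closest work is by Chatterjee, K\v{r}i\v{s}\v{t}an, Schmid, Svoboda and Yeo~\cite{CKSSY}.
They let $p$ parties choose their topology, reduce the problem to a star, and give an $\calO(p)$-approximation.
Under a clustering assumption on the packets they obtain $\calO(\sqrt p)$.
For the online problem, Avarikioti et al.~\cite{ABWW} prove impossibility results when the capacity is fixed.
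Bastankhah et al.~\cite{BCMSSY} allow capacity to be added and rebalanced, and give a $(7+2\lceil\log C\rceil)$-competitive algorithm for one link with $f=0$, where $C+1$ is the length of a rebalancing cycle.
Bienkowski et al.~\cite{BDDPS} maximise the number of accepted packets of bounded weight on one link, and show that the optimal ratio is logarithmic in its capacity.
We know of no earlier competitive analysis of the objective of~\cite{SSY} on a network.

\subparagraph{Our contributions.}
Suppose that there are $N\ge2$ links, that routes have at most $d$ links, and that $0<f\le1$.
Our bounds are in terms of $\lambda=d/f$, which is the ratio obtained by simply accepting everything.
\begin{enumerate}
\item We give a deterministic online algorithm with competitive ratio
\[\calO\bigl(\min\{\lambda,\sqrt{\lambda\log N}\}\bigr)\]
for every network and arbitrary packet weights (\cref{thm:online}).
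It needs to know only $\lambda$ and $N$.
\item We prove a matching lower bound for randomised algorithms, for all $d\ge2$, $f\le1$, $m\ge0$ and $N\ge\lambda^4$ (\cref{thm:lower}).
The network is a tree, and a star when $d=2$.
\item Offline, we achieve the ratio $1+\sqrt\lambda$ in expectation and $\calO(\sqrt\lambda)$ deterministically (\cref{thm:offline}).
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the ratio $\lambda^{1/2-\eps}$ is impossible for a suitable constant $d=d(\eps)$ and every small enough $f$ (\cref{thm:hard}).
\item For the topology design problem of~\cite{CKSSY} we obtain the ratio $2+2\sqrt{2/f}$ in expectation, and a competitive ratio that is tight for $p>(2/f)^4$ (\cref{cor:design}).
The offline ratio improves on $\calO(p)$ whenever $1/f=o(p^2)$.
It is $\calO(\sqrt p)$ whenever $f\ge1/p$, with no assumption on the packets.
\end{enumerate}
The first two results are the main ones.
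In the online algorithm every link posts a price that grows with its imbalance, and a packet is accepted if its fee covers the prices on its route.
Prices derived from a quadratic potential go back to backpressure and drift-plus-penalty control~\cite{TE,Neely}, and imbalance prices have been used in payment channel networks~\cite{Spider}.
The usual analysis loses a term proportional to the total traffic, which may be arbitrarily larger than the optimal cost.
We update the prices lazily, so that the loss can be charged to rejected traffic and to the optimal capacities.
Each link learns its own scale by doubling.
This is the source of the logarithm, and the lower bound shows that it is needed.

\subparagraph{Organisation.}
\Cref{sec:definitions} fixes notation, and \cref{sec:building} gives two simple algorithms.
\Cref{sec:algorithm} presents and analyses the pricing algorithm.
Both lower bounds are in \cref{sec:hardness}.
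\Cref{sec:extensions} treats the choice of topology and of routes, and \cref{sec:future} lists open problems.

\section{Notation and definitions}\label{sec:definitions}

Let $E$ be the set of links, let $N=|E|\ge2$, and fix an orientation of each link.
We write $[t]=\{1,\dots,t\}$, and $\one_e\in\mathbb R^E$ is the unit vector of link $e$.
Packet $i\in[t]$ has a weight $x_i>0$, a simple path as its route, and a rejection cost $r_i$.
Its vector $a_i\in\mathbb R^E$ has $a_{i,e}=x_i$ if the route crosses $e$ forwards, $a_{i,e}=-x_i$ if it crosses $e$ backwards, and $a_{i,e}=0$ otherwise.

Our algorithms work for arbitrary rejection costs and any $\lambda\ge1$ such that
\begin{equation}\label{eq:lambda}
\|a_i\|_1\le\lambda r_i\qquad\text{for all } i .
\end{equation}
For $r_i=fx_i+m$ we can take $\lambda=d/f$.
If fees are charged per link, we can take $\lambda=1/f$.
Our lower bounds use only $r_i=fx_i+m$.

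A \emph{solution} is a vector $y\in\{0,1\}^t$, where $y_i=1$ means that packet $i$ is accepted.
A \emph{fractional solution} is a vector $y\in[0,1]^t$.
The \emph{displacement} of link $e$ after $i$ packets is $S_e(i)=\sum_{j\le i}y_ja_{j,e}$.
The capacity that $y$ needs on $e$ is
\[
M_e(y)=\max_{0\le i\le t}S_e(i)-\min_{0\le i\le t}S_e(i).
\]
An online algorithm that always adds just the missing amount pays exactly $M_e(y)$, so we only have to specify which packets it accepts.
The cost of $y$ is $M(y)+R(y)$, where $M(y)=\sum_eM_e(y)$ and $R(y)=\sum_i(1-y_i)r_i$.
Let $\opt$ be the least cost of a solution and $\lp\le\opt$ the least cost of a fractional solution.
The latter is a linear program, with one variable for each $y_i$ and two for the extreme displacements of each link.

An online algorithm is $\rho$-competitive if its expected cost is at most $\rho\cdot\opt$ on every sequence fixed in advance.
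Our lower bound also holds if an additive constant is allowed.

A \emph{block} is a set of consecutive packets.
The following facts are immediate from the definitions and hold for fractional solutions.
\begin{description}
\item[(F1)] For every block $I$ we have $|\sum_{i\in I}y_ia_{i,e}|\le M_e(y)$. In particular, $y_i|a_{i,e}|\le M_e(y)$.
\item[(F2)] $\sum_e\sum_i(1-y_i)|a_{i,e}|\le\lambda R(y)$.
\item[(F3)] Restricting a solution to a block does not increase its cost. Concatenating solutions of consecutive blocks costs at most the sum of their costs.
\end{description}
When we compare with a fractional solution $y^*$, we write $M_e^*$, $M^*$ and $R^*$ for its costs.

\section{Preliminary insights and building blocks}\label{sec:building}

We begin with the baseline, and then give a short argument that shows where a square root comes from.

\subsection{Accepting every packet}

\begin{lemma}\label{lem:all}
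Accepting every packet costs at most $\lambda\cdot\opt$.
\end{lemma}
\begin{proof}
Let $y^*$ be optimal.
By (F1), every block $I$ satisfies $|\sum_{i\in I}a_{i,e}|\le M_e^*+\sum_i(1-y_i^*)|a_{i,e}|$.
By (F2), the total capacity is at most $M^*+\lambda R^*$.
\end{proof}

\subsection{Rounding the linear program}

Independent rounding creates noise only at packets that the linear program partly rejects, and the linear program has paid for those.

\begin{lemma}\label{lem:round}
Let $y^*$ be an optimal fractional solution.
Accepting each packet $i$ independently with probability $y_i^*$ has expected cost at most $(1+\sqrt\lambda)\lp$.
\end{lemma}
\begin{proof}
The expected rejection cost is $R^*$.
Fix a link $e$.
The process $X_i=\sum_{j\le i}(y_j-y_j^*)a_{j,e}$ is a martingale, and by (F1),
\[
\sigma_e^2:=\E X_t^2=\sum_iy_i^*(1-y_i^*)a_{i,e}^2\le M_e^*\sum_i(1-y_i^*)|a_{i,e}| .
\]
Let $\bar X_i=\max_{0\le j\le i}X_j$.
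We use the known bound $\E\bar X_t\le\sigma_e$~\cite{DS}, and recall its proof.
Since $X_i=\bar X_i$ whenever the maximum increases, summation by parts gives
\[
\sum_i\bar X_{i-1}(X_i-X_{i-1})=\bar X_tX_t-\sum_i\bar X_i(\bar X_i-\bar X_{i-1})\le\bar X_tX_t-\tfrac12\bar X_t^2 .
\]
The left side has mean zero, so $\E(\bar X_t-X_t)^2\le\sigma_e^2$ and $\E\bar X_t=\E(\bar X_t-X_t)\le\sigma_e$.

The same holds for $-X$, and hence $\E M_e(y)\le M_e^*+2\sigma_e$.
By Cauchy--Schwarz and (F2), $2\sum_e\sigma_e\le2\sqrt{\lambda M^*R^*}\le\sqrt\lambda\,(M^*+R^*)$.
\end{proof}

\section{A pricing algorithm}\label{sec:algorithm}

\Cref{alg:price} decides on each packet without looking ahead.
It takes a parameter $K\ge1$ and an initial width $w_e>0$ for each link.
The life of a link is divided into \emph{phases}, and the link stores four numbers:
\begin{itemize}
\item the \emph{width} $W_e$, which is fixed within a phase and doubles between phases;
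\item the displacement $s_e$, measured from the start of the phase;
\item a \emph{checkpoint} $c_e$, which jumps to $s_e$ whenever the two are at least $W_e$ apart;
\item a counter $T_e$, which adds up the jumps of the checkpoint and the weight rejected on $e$.
\end{itemize}
The price depends on the checkpoint and not on the displacement.
Traffic that merely oscillates within the width therefore leaves the price unchanged.

\begin{algorithm}[t]
\caption{Selection by lazily updated prices}\label{alg:price}
\begin{algorithmic}[1]
\Require $\lambda$, a parameter $K\ge1$, initial widths $w_e>0$
\Ensure decisions to accept or reject
\State $W_e\gets w_e$ and $s_e,c_e,T_e\gets0$ for every link $e$
\For{each packet $i$, on arrival}
  \For{each link $e$ on its route}
    \While{$x_i>K^2W_e$} \Call{Double}{$e$} \Comment{rule A}
    \EndWhile
  \EndFor
  \State $\displaystyle\pi_i\gets\sum_e\frac{c_e\,a_{i,e}+a_{i,e}^2/2}{27\lambda W_e}$\label{line:price}
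  \State \textbf{Accept} if $\pi_i\le r_i$, and \textbf{Reject} otherwise
  \For{each link $e$ on its route}
    \If{the packet is accepted}
      \State $s_e\gets s_e+a_{i,e}$
      \If{$|s_e-c_e|\ge W_e$} $T_e\gets T_e+|s_e-c_e|$, and then $c_e\gets s_e$
      \EndIf
    \Else
      \State $T_e\gets T_e+x_i$
    \EndIf
    \If{$T_e\ge K^2W_e$ or $|c_e|\ge KW_e$} \Call{Double}{$e$} \Comment{rules B and C}
    \EndIf
  \EndFor
\EndFor
\Procedure{Double}{$e$}
  \State end the phase of $e$, and set $W_e\gets2W_e$ and $s_e,c_e,T_e\gets0$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Let $y$ be the output, and write $M_e$, $M$ and $R$ for its costs.
We compare it with an arbitrary fractional solution $y^*$.

Consider a phase $P$ of a link $e$.
It may be empty, and it may be the last, unfinished one.
We write $i\in P$ if packet $i$ crosses $e$ and is priced during $P$.
Let $W_P$ be the width of the phase, and let $c_P$ and $T_P$ be the final values of its checkpoint and counter.
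Whenever a packet that crosses $e$ is priced, we have
\begin{equation}\label{eq:inv}
|s_e-c_e|<W_e,\qquad|c_e|<KW_e,\qquad T_e<K^2W_e,\qquad|a_{i,e}|\le K^2W_e .
\end{equation}
One packet thus increases the counter by at most $(1+K^2)W_e$, and so
\begin{equation}\label{eq:T}
T_P\le3K^2W_P .
\end{equation}
Let $c(i)$ be the checkpoint of $e$ when packet $i$ is priced, and define
\[
G_P=\sum_{i\in P}(y_i-y_i^*)\bigl(c(i)\,a_{i,e}+\tfrac12a_{i,e}^2\bigr),\qquad
V_P=\sum_{i\in P}\bigl((1-y_i)+(1-y_i^*)\bigr)|a_{i,e}| .
\]
Up to scaling, $G_P$ is the difference between what the link charges for $y$ and what it would charge for $y^*$.
The quantity $V_P$ is the weight rejected by the two solutions together.
Let $V_e$ be the sum of $V_P$ over the phases of $e$.
By (F2),
\begin{equation}\label{eq:V}
\sum_eV_e\le\lambda(R+R^*).
\end{equation}

The first lemma says that a link cannot reach a large checkpoint without collecting a large charge, up to an error controlled by its counter.

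\begin{lemma}\label{lem:phase}
Every phase $P$ of a link $e$ satisfies $G_P\ge\frac12c_P^2-3(W_P+M_e^*)\,T_P$.
\end{lemma}
\begin{proof}
Write $W=W_P$ and $\mu=M_e^*$.
Number the packets of the phase $1,\dots,\ell$, and write $a_j$ for their entries on $e$.
Let $s_j$ and $c_j$ be the displacement and the checkpoint after packet $j$, with $s_0=c_0=0$.
Put $s_j^*=\sum_{h\le j}y_h^*a_h$, $D_j=s_j-s_j^*$, $\Delta_j=c_j-c_{j-1}$ and $X=\sum_j|\Delta_j|$.
By (F1), $|s_j^*|\le\mu$ and $y_j^*|a_j|\le\mu$.

We first bound the linear part of $G_P$. It equals
\[
\sum_jc_{j-1}(D_j-D_{j-1})=c_\ell D_\ell-\sum_j\Delta_jD_j .
\]
Since $|s_\ell-c_\ell|<W$ and $|c_\ell|\le X$, we have $c_\ell D_\ell\ge c_\ell^2-(W+\mu)X$.
Whenever $\Delta_j\ne0$ we have $s_j=c_j$, so
\[
\sum_j\Delta_jD_j\le\sum_j\Delta_jc_j+\mu X=\tfrac12c_\ell^2+\tfrac12\sum_j\Delta_j^2+\mu X .
\]
The linear part is therefore at least $\frac12c_\ell^2-\frac12\sum_j\Delta_j^2-(W+2\mu)X$.

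The quadratic part is the sum of the terms $\frac12(y_j-y_j^*)a_j^2$, and there are three cases.
\begin{itemize}
\item If the packet is rejected, then $\Delta_j=0$ and the term is at least $-\frac12\mu|a_j|$.
\item If it is accepted and $\Delta_j=0$, the term is non-negative.
\item If it is accepted and $\Delta_j\ne0$, then $|a_j-\Delta_j|=|s_{j-1}-c_{j-1}|<W\le|\Delta_j|$.
Hence $a_j^2\ge\Delta_j^2-2W|\Delta_j|$ and $|a_j|\le2|\Delta_j|$.
The term is at least $\frac12a_j^2-\frac12\mu|a_j|\ge\frac12\Delta_j^2-(W+\mu)|\Delta_j|$.
\end{itemize}
When we add the two parts, the squares $\Delta_j^2$ cancel.
With $U$ denoting the weight rejected in the phase, we get $G_P\ge\frac12c_\ell^2-(2W+3\mu)X-\frac12\mu U$.
Finally, $T_P=X+U$.
\end{proof}

Call a phase of link $e$ \emph{wide} if $W_P\ge2M_e^*$, and \emph{narrow} otherwise.
In a wide phase, the counter advances only as a result of rejections.

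\begin{lemma}\label{lem:wide}
Every wide phase satisfies $T_P\le3V_P$.
\end{lemma}
\begin{proof}
Consider a jump $\Delta$ of the checkpoint, and let $I$ consist of the packets of $P$ after the previous jump (or the start of the phase), up to and including this jump.
Then $\sum_{i\in I}y_ia_{i,e}=\Delta$, whereas $|\sum_{i\in I}y_i^*a_{i,e}|\le M_e^*\le W_P/2\le|\Delta|/2$.
It follows that $|\Delta|\le2\sum_{i\in I}|y_i-y_i^*||a_{i,e}|$.
As $|y_i-y_i^*|\le(1-y_i)+(1-y_i^*)$, the jumps sum to at most $2V_P$.
The rejected weight is at most $V_P$.
\end{proof}

Let $h_e$ be the number of integers $j\ge0$ with $2^jw_e<2M_e^*$.
Link $e$ has at most $h_e$ narrow phases.
Define
\[
Q=3R^*+\frac{2K^2}{\lambda}\sum_eh_eM_e^*,\qquad Z_e=\sum_{P\text{ phase of }e}\frac{c_P^2}{W_P} .
\]

\begin{lemma}\label{lem:reject}
We have $R+\frac1{27\lambda}\sum_eZ_e\le Q$.
\end{lemma}
\begin{proof}
The acceptance rule gives $(y_i-y_i^*)(\pi_i-r_i)\le0$ for every packet.
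Summing over the packets and regrouping the prices by phases, we get
\[
\sum_P\frac{G_P}{27\lambda W_P}\le\sum_i(y_i-y_i^*)r_i=R^*-R .
\]
By \cref{lem:phase},
\[
R+\frac1{54\lambda}\sum_eZ_e\le R^*+\sum_e\ \sum_{P\text{ phase of }e}\frac{(W_P+M_e^*)\,T_P}{9\lambda W_P} .
\]
A wide phase has $W_P+M_e^*\le\frac32W_P$, so by \cref{lem:wide} it contributes at most $V_P/(2\lambda)$ to the last sum.
By~\eqref{eq:V}, the wide phases contribute at most $(R+R^*)/2$ in total.
A narrow phase has $W_P+M_e^*\le3M_e^*$, so by~\eqref{eq:T} it contributes at most $K^2M_e^*/\lambda$.
Subtracting $R/2$ and multiplying by $2$ gives the claim.
\end{proof}

It remains to bound the capacity.
Each link pays for its own extreme displacements, and different links reach them at different times.
This is why \cref{lem:reject} keeps a term for every phase.

\begin{lemma}\label{lem:capacity}
We have $M\le8K\sum_ew_e+32KM^*+475\,\lambda Q/K$.
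\end{lemma}
\begin{proof}
Fix a link $e$.
By~\eqref{eq:inv}, we have $|s_e|<2KW_P$ throughout a phase $P$, except possibly after its last packet.
The exception requires $|c_P|\ge KW_P$, and in that case the checkpoint has just jumped and $s_e=c_P$.
So the range of $s_e$ in the phase is at most $4KW_P+c_P^2/(KW_P)$.
Let $\widehat W$ be the width of the last phase.
The widths sum to at most $2\widehat W$, and hence
\[
M_e\le8K\widehat W+Z_e/K .
\]
Either $\widehat W=w_e$, or $\widehat W=2W_P$ for a phase $P$ that was ended by one of the three rules.
\begin{itemize}
\item Under rule A, some packet has $K^2W_P<|a_{i,e}|=y_i^*|a_{i,e}|+(1-y_i^*)|a_{i,e}|\le M_e^*+V_e$.
\item Under rule B, $K^2W_P\le T_P$. If $P$ is wide, this is at most $3V_e$. Otherwise $W_P<2M_e^*$.
\item Under rule C, $K^2W_P\le c_P^2/W_P\le Z_e$.
\end{itemize}
In each case $KW_P\le2KM_e^*+(3V_e+Z_e)/K$. Therefore
\[
M_e\le8Kw_e+32KM_e^*+(48V_e+17Z_e)/K .
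\]
By~\eqref{eq:V}, \cref{lem:reject} and $R^*\le Q/3$,
\[
\sum_e(48V_e+17Z_e)\le48\lambda(R+R^*)+459\lambda(Q-R)\le475\lambda Q .\qedhere
\]
\end{proof}

Two choices of the initial widths now give our upper bounds.
Offline, we can avoid narrow phases altogether.

\begin{theorem}\label{thm:offline}
On every network, and for all rejection costs satisfying~\eqref{eq:lambda}, weighted packet selection has a randomised polynomial-time algorithm of expected cost at most $(1+\sqrt\lambda)\opt$, and a deterministic polynomial-time algorithm of cost $\calO(\sqrt\lambda)\opt$.
\end{theorem}
\begin{proof}
The first claim is \cref{lem:round}.
For the second, compute an optimal fractional solution $y^*$ and run \cref{alg:price} with $K=\sqrt\lambda$ and $w_e=2M_e^*+\lp/N$.
Then every $h_e$ is zero, $Q=3R^*$ and $\sum_ew_e\le3\lp$.
Apply \cref{lem:reject,lem:capacity}.
\end{proof}

\begin{theorem}\label{thm:online}
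On every network with $N\ge2$ links, and for all rejection costs satisfying~\eqref{eq:lambda}, there is a deterministic polynomial-time online algorithm with competitive ratio $\calO(\min\{\lambda,\sqrt{\lambda\log N}\})$.
\end{theorem}
\begin{proof}
Let $\Lambda=\lceil\log_2(2N)\rceil$.
If $\Lambda\ge\lambda$, we accept everything and use \cref{lem:all}.
Otherwise set $K=\sqrt{\lambda/\Lambda}$ and $\rho=1500\sqrt{\lambda\Lambda}$.

Suppose first that we know a number $B\ge\opt$.
We run \cref{alg:price} with $w_e=B/N$ and compare it with an optimal solution $y^*$.
Since $M_e^*\le B$, we have $h_e\le\Lambda$, and so $Q\le3R^*+2M^*\le3B$.
By \cref{lem:reject,lem:capacity}, the cost is at most
\[
3B+40KB+1425\sqrt{\lambda\Lambda}\,B\le\rho B .
\]

In general we guess $B$, starting with $B=\min\{r_1,\|a_1\|_1\}\le\opt$.
Each guess has its own run of the algorithm on a block of packets.
If the decision on the current packet would raise the cost of the run on its block above $\rho B$, we do not make that decision.
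Instead we double $B$ and start a new run with this packet.
By (F3) and the previous paragraph, this happens only while $B<\opt$, so the last guess is at most $2\opt$.
By (F3) again, the total cost is at most $\rho$ times the sum of the guesses, which is at most $4\rho\cdot\opt$.
\end{proof}

\section{Lower bounds and hardness}\label{sec:hardness}

Throughout this section $r_i=fx_i+m$, with fixed $0<f\le1$ and $m\ge0$.
Each construction has a smallest packet weight $\delta$ that is chosen in advance.
We measure weights and costs in a unit so large that $m\le f\delta$.
Then $fx_i\le r_i\le2fx_i$ for every packet.

\subsection{Forcing traffic through a link}

Both constructions need traffic that an algorithm cannot cheaply refuse, even though each rejection is cheap.
Let $L=\lceil1/f\rceil$, and let $e$ be a link oriented away from a node $z$.
A \emph{pump} on $e$ consists of links $e_1,\dots,e_L$, where $e_L=e$ and the others are new links from $z$ to new leaves.
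A \emph{stroke} is the sequence of $L$ packets with vectors
\[
\delta\one_{e_1},\quad\delta(\one_{e_2}-\one_{e_1}),\quad\dots,\quad\delta(\one_{e_L}-\one_{e_{L-1}}).
\]
Each of them has a route of at most two links.
A \emph{back stroke} consists of the same packets in reverse order and with reverse directions.
No other packets will use $e_1,\dots,e_{L-1}$.
The \emph{level} of the pump is $\sum_{l=1}^L\frac lLS_{e_l}$.

\begin{lemma}\label{lem:pump}
If all strokes and back strokes are accepted, each changes the displacement of $e$ by $\delta$ or $-\delta$ respectively, and each other link of the pump needs capacity at most $\delta$.
In any solution, each of them changes the level by $\delta$ or $-\delta$ respectively, up to an error of at most the cost paid for rejecting its packets.
\end{lemma}
\begin{proof}
The vectors of a stroke sum to $\delta\one_e$, and the displacement of each other link only takes the values $0$ and $\delta$.
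Each accepted packet of a stroke raises the level by $\delta/L$, and each rejected one costs at least $f\delta\ge\delta/L$.
Back strokes are symmetric.
\end{proof}

\subsection{The online lower bound}

The construction combines two known adversaries.
Within a round we repeatedly play two accounts of nearly equal balance against each other, as in lower bounds for the carpool problem~\cite{carpool}.
Between rounds we discard half of the links that the optimum might be using, as in lower bounds for online set cover~\cite{setcover}.
The adversary looks only at expectations, so the sequence does not depend on the algorithm's coins.

\begin{lemma}\label{lem:star}
Let $\lambda=2/f$ and $N\ge\lambda^3$.
On the star with $N$ links, every randomised online algorithm has competitive ratio $\Omega(\min\{\lambda,\sqrt{\lambda\log N}\})$.
\end{lemma}
\begin{proof}
We may assume $N\ge18^3$, since otherwise $\lambda<18$ and there is nothing to prove.
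Let
\[
J=\min\{\lfloor\lambda\rfloor,\lfloor\tfrac12\log_2N\rfloor\},\qquad K=\lfloor\sqrt{\lambda/J}\rfloor\ge1,\qquad n=9K,\qquad\delta=1/N .
\]
We prove a lower bound of $\Omega(JK)=\Omega(\sqrt{\lambda J})$.

\emph{The links.}
All links are oriented away from the centre.
There are $n$ \emph{accounts}, $2^J$ \emph{groups} and $J$ \emph{rounds}.
For each account $j$ and group $g$ there is a \emph{storage link} $(j,g)$.
In each round, each account $j$ receives a fresh \emph{front link} $u_j$ with its own pump.
Since $L\le\lambda$ and $KJ\le\lambda$, this uses $n2^J+nJL\le9\sqrt{\lambda N}+9\lambda^2\le18N^{2/3}\le N$ links.
At first all groups are \emph{live}, and after each round we retire half of the live groups.

The \emph{balance} of account $j$ is the level of its current pump plus the displacements of its live storage links.
An \emph{exchange} for $j$ consists, for each live group $g$, of a packet with vector $\delta(\one_{(j,g)}-\one_{u_j})$ followed by a packet with the opposite vector.
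Whatever is accepted, an exchange changes no balance.
Accepting all of it has no net effect.
Rejecting one of its packets moves $\delta$ between the front link and a storage link of one's choice, in either direction.

\emph{One round.}
Let $A_j$ be the change in the algorithm's balance of account $j$ since the round began.
Let $A_j'$ be the value that $A_j$ would have if all packets of strokes and back strokes were counted as accepted, and let $H_j=\E A_j'$.
As long as more than $8K$ accounts have $|H_j|<K$, two of these accounts, $j$ and $j'$, satisfy $|H_j-H_{j'}|\le\frac14$.
We then issue a \emph{test}, which has up to two parts.
\begin{enumerate}
\item We repeat $1/\delta$ times: a \emph{probe} packet with vector $\delta(\one_{u_{j'}}-\one_{u_j})$, followed by exchanges for $j$ and $j'$.
Let $z\in[0,1]$ be the expected total weight of the accepted probes.
\item If $z\ge\frac12$, the test ends. Otherwise we repeat $1/\delta$ times: a stroke on $u_j$ and a back stroke on $u_{j'}$, followed by exchanges for $j$ and $j'$.
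\end{enumerate}
The test adds $\theta$ to $H_{j'}$ and subtracts $\theta$ from $H_j$, where $\theta=z$ if $z\ge\frac12$ and $\theta=z-1$ otherwise.
In both cases $\frac12\le|\theta|\le1$.
So the sum of the squares of the $H$-values increases by
\[
2\theta^2+2\theta(H_{j'}-H_j)\ge2|\theta|\bigl(|\theta|-\tfrac14\bigr)\ge\tfrac14 .
\]
Every $H$-value stays below $K+1\le2K$ in absolute value.
Hence the round ends after at most $16nK^2$ tests.
At that point at least $K$ accounts have $|H_j|\ge K$.

\emph{The cost of the algorithm.}
At the end of the round, let $C^{\mathrm{pump}}$ be the capacity that the algorithm needs on the pumps of this round, including the front links.
Let $C_g$ be the capacity it needs so far on the storage links of group $g$, and let $R^{\mathrm{round}}$ be its rejection cost in this round.
By (F1), $\sum_j|A_j|\le C^{\mathrm{pump}}+\sum_{g\text{ live}}C_g$.
By \cref{lem:pump}, $\sum_j|A_j-A_j'|\le R^{\mathrm{round}}$.
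Thus
\[
\E\Bigl[C^{\mathrm{pump}}+R^{\mathrm{round}}+\sum_{g\text{ live}}C_g\Bigr]\ge\sum_j|H_j|\ge K^2 .
\]
We retire the half of the live groups with the largest values of $\E C_g$.
The pumps of the round, its rejections and the groups retired after it then have expected cost at least $K^2/2$.
These costs are disjoint for different rounds, so the expected total cost is at least $JK^2/2$.

\emph{The cost of the optimum.}
Let $g^*$ be the group that is never retired.
In a test with only one part, we reject the probes, of total weight $1$, and accept everything else.
In a test with two parts, we accept the probes, strokes and back strokes.
In each of its $4/\delta$ exchanges we reject one packet of group $g^*$, chosen so that the displacement of the front link returns to zero.
The first part brings the links $(j',g^*)$ and $(j,g^*)$ to displacements $1$ and $-1$, and the second part brings them back.

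All displacements are zero after every test.
The storage links of $g^*$ need capacity at most $2$ each, and every other link needs at most $3\delta$.
The rejected weight is at most $4$ per test, and so at most $64nK^2J\le64n\lambda$ in total.
Therefore
\[
\opt\le2n+3+2f\cdot64n\lambda=258n+3=\calO(K).
\]
The ratio is $\Omega(JK)$.
An additive constant does not help the algorithm, as the unit of weight can be made arbitrarily large.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $0<f\le1$, $m\ge0$, $\lambda=d/f$ and $N\ge\lambda^4$.
There is a tree with $N$ links on which every randomised online algorithm, for routes of at most $d$ links, has competitive ratio $\Omega(\min\{\lambda,\sqrt{\lambda\log N}\})$.
For $d=2$ the tree is a star.
\end{theorem}
\begin{proof}
Let $h=\lfloor d/2\rfloor$.
Take a star with $N'=\lfloor N/h\rfloor$ links, replace each link by a path of $h$ links, and add unused links to reach $N$.
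For packets that traverse whole paths, every solution costs exactly $h$ times its cost on the star with fee rate $f/h$ and base fee $m/h$.
That star has parameter $2h/f\in[\frac23\lambda,\lambda]$, and $N'\ge N/\lambda\ge N^{3/4}\ge\lambda^3$.
Apply \cref{lem:star}.
\end{proof}

\subsection{Hardness of approximation}

A $k$-CSP over the alphabet $[q]$ is a collection of constraints.
Each constraint consists of $k$ distinct variables and a set of satisfying $k$-tuples of labels.
The value of the CSP is the largest fraction of constraints that one assignment satisfies.
We use the following theorem of Minzer and Zheng.

\begin{theorem}[{\cite[Theorem 1.4]{MZ}}]\label{thm:mz}
For every $k\ge2$, every $\eta>0$ and every sufficiently large $q$, it is NP-hard to distinguish $k$-CSPs over $[q]$ of value at least $\frac12$ from those of value at most $q^{-(k-1-\eta)}$.
\end{theorem}

The reduction has one link for each copy of each label, and opening a link corresponds to choosing that label.
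Since unused options must be rejected and paid for, each link may appear in only about $q$ of them.
We achieve this by random sampling, an idea also used to reduce the degree of CSPs~\cite{LM}.

\begin{theorem}\label{thm:hard}
For every $\eps\in(0,\frac12)$ there are $d$ and $f_0>0$ such that the following holds for all fixed rationals $0<f\le f_0$ and $m\ge0$.
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates weighted packet selection with routes of at most $d$ links within $(d/f)^{1/2-\eps}$.
\end{theorem}
\begin{proof}
Let $\eta=\eps/2$, $k=\lceil2/\eta\rceil$, $q=\lfloor f^{-1/(2+2\eta)}\rfloor$, $\tau=\lceil\log_2q\rceil$ and $\delta=1/L$.
By choosing $f_0$ small, we may assume that $q$ is large in terms of $\eps$.
Take an instance from \cref{thm:mz} with constraints $\mathcal C$.
We may assume that a constraint has on average at most $q^{1+\eta}$ satisfying tuples.
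Otherwise a uniformly random assignment shows that the value exceeds $q^{-(k-1-\eta)}$, and we can answer at once.

\emph{The network.}
The main nodes are $z_0,\dots,z_{k+1}$. We allow parallel links for now.
For each $\tau$-tuple of constraints there is a \emph{demand link} from $z_0$ to $z_1$, with its own pump at $z_0$.
Their number is $D=|\mathcal C|^\tau$, which is polynomial.
For $j\in[k]$ and a variable $v$, let $n_{j,v}$ be $D$ times the fraction of constraints whose $j$th variable is $v$. This is an integer.
For each label $b$ we put $n_{j,v}$ \emph{label links} of type $(j,v,b)$ between $z_j$ and $z_{j+1}$.
There are $kqD$ label links in all.

\emph{The packets.}
Each demand link $u$ is given $q$ consecutive rounds.
A round begins with $L$ strokes on $u$, which together displace $u$ by $1$.
Then, for each of the $\tau$ constraints of $u$, say on $(v_1,\dots,v_k)$, and each of its satisfying tuples $(b_1,\dots,b_k)$, we make an \emph{offer}.
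For this we choose a uniformly random link of type $(j,v_j,b_j)$ for every $j$, independently of all other choices.
The offer is a packet of weight $1$ from $z_{k+1}$ to $z_0$ along these links and $u$.
It is followed by a \emph{return packet} of weight $1$ from $z_1$ to $z_{k+1}$ along the same label links.
There are at most $D\tau q^{2+\eta}$ offers.

\emph{If the value is at least $\frac12$.}
Fix an assignment $\alpha$ of this value, and accept all strokes.
If $\alpha$ satisfies a constraint of $u$, accept in each round of $u$ one offer that agrees with $\alpha$, together with its return packet.
Then $u$ needs capacity $1$.
At most $D2^{-\tau}\le D/q$ demand links have no satisfied constraint, and they need capacity $q$ each.
Only the $kD$ label links of types $(j,v,\alpha(v))$ are used, and each needs capacity at most $1$.
The other links of the pumps need at most $D$ in total.
The rejections cost at most $4f\cdot D\tau q^{2+\eta}\le4D\tau q^{-\eta}\le D$.
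Hence $\opt\le(k+4)D$.

\emph{If the value is at most $q^{-(k-1-\eta)}$.}
Fix a set $O$ of at most $Dq^{1-2\eta}$ label links.
Let $o(j,v,b)$ be the fraction of the links of type $(j,v,b)$ that lie in $O$, or $0$ if there are none, and put $o(j,v)=\sum_bo(j,v,b)$.
For a uniformly random constraint on $(v_1,\dots,v_k)$ we have $\E\sum_jo(j,v_j)=|O|/D\le q^{1-2\eta}$.
Call the constraint \emph{light} if $o(j,v_j)\le q^{1-\eta}$ for all $j$, and call a demand link light if all its constraints are.
By Markov's inequality, at most a fraction $q^{-\eta}$ of the constraints are not light.
So at least $D(1-\tau q^{-\eta})\ge D/2$ demand links are light.

Call an offer \emph{open} if all its label links lie in $O$.
In one round, a constraint $C$ produces in expectation $\omega(C)=\sum\prod_jo(j,v_j,b_j)$ open offers, where the sum runs over its satisfying tuples.
To bound this, label each variable $v$ independently as follows.
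Choose $j\in[k]$ uniformly.
If $o(j,v)\le q^{1-\eta}$, choose each label $b$ with probability at least $o(j,v,b)/q^{1-\eta}$, and otherwise choose any label.
This satisfies a light constraint $C$ with probability at least $\omega(C)/(kq^{1-\eta})^k$.
Since $k\eta\ge2$,
\[
\frac1{|\mathcal C|}\sum_{C\text{ light}}\omega(C)\le(kq^{1-\eta})^k\,q^{-(k-1-\eta)}\le k^kq^{\eta-1}.
\]
Let $X$ be the number of open offers at light demand links.
It is a sum of independent indicators, with mean at most $Dq\tau k^kq^{\eta-1}$.
By the Chernoff bound,
\[
\Pr[X\ge Dq/4]\le\bigl(11\tau k^kq^{\eta-1}\bigr)^{Dq/4}\le2^{-(k+1)qD}.
\]
There are at most $2^{kqD}$ sets $O$.
So with probability at least $1-2^{-qD}$ we have $X<Dq/4$ for all of them, and we assume this from now on.

Suppose that some solution costs at most $Dq^{1-2\eta}$.
Let $O$ be the set of label links on which it needs capacity at least $1$.
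Then $|O|\le Dq^{1-2\eta}$, and every accepted offer is open by (F1).
Consider a demand link $u$ with $X_u$ accepted offers, whose strokes incur rejection cost $R_u$.
By \cref{lem:pump}, its pump ends at level at least $q-X_u-R_u$, so the links of the pump need at least this much capacity.
Summing over the light demand links, the solution costs at least $Dq/2-Dq/4>Dq^{1-2\eta}$.
This contradiction shows that $\opt>Dq^{1-2\eta}$.

\emph{The gap.}
Subdividing every link once removes the parallel links, at most doubles $\opt$, and gives routes of at most $d=2(k+1)$ links.
The remaining gap is at least $q^{1-\eps}/(2k+8)$.
On the other hand,
\[
(d/f)^{1/2-\eps}\le\sqrt d\,(q+1)^{(1+\eta)(1-2\eps)}\le\sqrt d\,(q+1)^{1-3\eps/2}.
\]
For large $q$ the gap is more than three times this ratio.
By Markov's inequality, even an algorithm that achieves the ratio only in expectation would distinguish the two cases with bounded error.
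\end{proof}

\section{Extensions}\label{sec:extensions}

So far the routes were part of the input.
We now let packets specify only their endpoints, and keep $r_i=fx_i+m$ with $0<f\le1$.

\subsection{Choosing the topology}

In the problem of Chatterjee et al.~\cite{CKSSY}, $p\ge3$ parties build a connected network among themselves, paying a fixed amount $\kappa$ for each link, and then select and route packets in it.
We use their observation that a star loses only a factor of two.

\begin{corollary}\label{cor:design}
The topology design problem has a randomised $(2+2\sqrt{2/f})$-approximation and a deterministic $\calO(1/\sqrt f)$-approximation.
It also has a deterministic online algorithm with competitive ratio $\calO(\min\{1/f,\sqrt{(\log p)/f}\})$.
For $p>(2/f)^4$, this ratio is optimal up to a constant factor among randomised online algorithms.
\end{corollary}
\begin{proof}
Consider any network and any routing of a set of accepted packets, with capacities $M_e$.
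The net amount received by party $v$ equals the change in the sum of its balances, and that sum stays between $0$ and $\sum_{e\ni v}M_e$.
In a star centred at any party, this net amount is the displacement of the link of leaf $v$.
So the star carries the same packets with capacity at most $2\sum_eM_e$.
It also has the fewest links of any connected network.
The upper bounds follow from \cref{thm:offline,thm:online} with $\lambda=2/f$.

Conversely, copying the decisions of any online algorithm for the design problem gives an online algorithm on the star with at most twice the cost.
The lower bound follows from \cref{thm:lower}, with a unit of weight so large that $(p-1)\kappa$ is negligible.
\end{proof}

\subsection{Choosing the routes in a given network}

\begin{corollary}\label{cor:routes}
Let $G$ be a connected network with $p\ge3$ nodes and diameter $\Delta$, in which both the algorithm and the optimum choose the routes.
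There is a randomised online algorithm with competitive ratio $\sqrt{\Delta/f}\cdot(\log p)^{\calO(1)}$.
\end{corollary}
\begin{proof}
By~\cite{EEST}, one can sample in polynomial time a spanning tree $F$ of $G$ such that $\E\,\mathrm{dist}_F(u,v)\le\sigma\cdot\mathrm{dist}_G(u,v)$ for all $u$ and $v$, where $2\le\sigma\le(\log p)^{\calO(1)}$.
We route all packets in $F$ and apply \cref{thm:online} with $\lambda=\sigma\Delta/f$ and the larger rejection costs $r_i'=r_i+\|a_i\|_1/\lambda$.
These satisfy~\eqref{eq:lambda}, and $\E r_i'\le r_i+fx_i\le2r_i$.

Now route in $F$ the packets accepted by an optimal solution for $G$, whose capacities are $M_e^*$.
A link of $F$ defines a cut, and its displacement is the net flow across that cut.
It therefore needs capacity at most the sum of $M_e^*$ over the links $e$ of $G$ in the cut.
The total is at most $\sum_{e=(u,v)}M_e^*\,\mathrm{dist}_F(u,v)$, which has expectation at most $\sigma M^*$.
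So the expected optimum of the modified instance is at most $\sigma\cdot\opt$, and the ratio is $\calO(\sigma\sqrt{\lambda\log p})$.
\end{proof}

\section{Discussion and future work}\label{sec:future}

We determined the competitive ratio of weighted packet selection in networks up to a constant factor, for $d\ge2$ and $N\ge\lambda^4$.
We also showed that $\frac12$ is the best exponent of $\lambda$ in an offline guarantee for all networks, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
We made no attempt to optimise the constants in \cref{alg:price}, and the proven ones are too large to predict its behaviour in practice.

Three questions remain open.
First, \cref{thm:hard} needs $d$ to grow as $\eps$ shrinks.
For a fixed $d$, and for stars in particular, a smaller offline exponent may be possible.
Second, our bounds deteriorate as $f$ tends to zero, whereas the single-link guarantee of~\cite{SSY} does not depend on $f$.
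We do not know the right bounds when the network is small compared with $1/f$.
Third, we have not included the cyclic redistribution of capacity considered in~\cite{SSY,BCMSSY}, and it would be interesting to know how it changes the competitive ratio on a network.

\begin{thebibliography}{99}

\bibitem{carpool}
M.~Ajtai, J.~Aspnes, M.~Naor, Y.~Rabani, L.~J. Schulman, and O.~Waarts.
Fairness in scheduling.
\emph{Journal of Algorithms}, 29(2), 1998.

\bibitem{setcover}
N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor.
The online set cover problem.
\emph{SIAM Journal on Computing}, 39(2), 2009.

\bibitem{AAG}
N.~Alon, Y.~Azar, and S.~Gutner.
Admission control to minimize rejections and online set cover with repetitions.
In \emph{SPAA}, 2005.

\bibitem{ABWW}
G.~Avarikioti, K.~Besic, Y.~Wang, and R.~Wattenhofer.
Online payment network design.
arXiv:1908.00432, 2019.

\bibitem{AAP}
B.~Awerbuch, Y.~Azar, and S.~Plotkin.
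Throughput-competitive on-line routing.
In \emph{FOCS}, 1993.

\bibitem{BCMSSY}
M.~Bastankhah, K.~Chatterjee, M.~A. Maddah-Ali, S.~Schmid, J.~Svoboda, and M.~Yeo.
Online admission control and rebalancing in payment channel networks.
arXiv:2209.11936, 2022.

\bibitem{BDDPS}
M.~Bienkowski, J.~Dallot, D.~Danelski, M.~Pacut, and S.~Schmid.
Competitive transaction admission in PCNs: Online knapsack with positive and negative items.
arXiv:2604.08205, 2026.

\bibitem{CKSSY}
K.~Chatterjee, J.~M. K\v{r}i\v{s}\v{t}an, S.~Schmid, J.~Svoboda, and M.~Yeo.
Boosting payment channel network liquidity with topology optimization and transaction selection.
In \emph{DISC}, 2025. arXiv:2508.14524.

\bibitem{DS}
L.~E. Dubins and G.~Schwarz.
A sharp inequality for sub-martingales and stopping-times.
\emph{Ast\'erisque}, 157--158, 1988.

\bibitem{EEST}
M.~Elkin, Y.~Emek, D.~A. Spielman, and S.-H. Teng.
Lower-stretch spanning trees.
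\emph{SIAM Journal on Computing}, 38(2), 2008.

\bibitem{LM}
E.~Lee and P.~Manurangsi.
Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs.
In \emph{ITCS}, 2024.

\bibitem{MZ}
D.~Minzer and K.~Z. Zheng.
Near optimal hardness of approximating $k$-CSP.
arXiv:2510.23991, 2025.

\bibitem{Neely}
M.~J. Neely.
\emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}.
Morgan \& Claypool, 2010.

\bibitem{Lightning}
J.~Poon and T.~Dryja.
The Bitcoin Lightning Network: Scalable off-chain instant payments.
White paper, 2016.

\bibitem{SSY}
S.~Schmid, J.~Svoboda, and M.~Yeo.
Weighted packet selection for rechargeable links: Complexity and approximation.
arXiv:2204.13459, 2022.

\bibitem{Spider}
V.~Sivaraman et al.
High throughput cryptocurrency routing in payment channel networks.
In \emph{NSDI}, 2020.

\bibitem{TE}
L.~Tassiulas and A.~Ephremides.
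Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks.
\emph{IEEE Transactions on Automatic Control}, 37(12), 1992.

\end{thebibliography}

\end{document}
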